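# The Limits of Pessimism-Free Learning in General-Sum Games: Only KL Regularization Keeps Correlated Equilibria Tractable

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularization toward a reference policy can replace pessimism in offline general-sum games. Chen and Zhang (2026a) showed this for Nash and coarse correlated equilibria under a KL penalty, and left correlated equilibria (CE) open. We determine the divergences for which the approach extends to CE. For KL, we give a decentralized algorithm with CE gap $\tilde O(1/n+1/T)$ after $n$ samples and $T$ iterations. For **every other** differentiable, strictly convex $f$-divergence, finding an approximate CE is PPAD-hard, even with known rewards. The lower bound holds for two players, and at constant accuracy for many players with three actions each. KL itself becomes PPAD-hard once players hold one private bit and are recommended a plan for both of its values. Without the regularizer, all of the hard games have a CE computable in polynomial time.

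## 1 Introduction

Offline multi-agent learning seeks an equilibrium of a game from a fixed dataset. Most methods control distribution shift with pessimistic bonuses. Chen and Zhang (2026a) instead penalize each player for the KL divergence between its marginal policy and a reference policy. Their algorithm GANE finds a Nash equilibrium (NE) at rate $\tilde O(1/n)$, given a Nash oracle. Their efficient algorithm GAMD finds a coarse correlated equilibrium (CCE) with the guarantee $\tilde O(1/\sqrt n+1/T)$. They attribute the slower rate to correlation, and name correlated equilibria and asymmetric information as directions for future work.

One might expect the choice of divergence to matter only statistically. The CCE conditions are convex for every convex penalty, and an unregularized CE is the solution of a linear program. In single-agent alignment, KL has been replaced by other $f$-divergences (Wang et al., 2024), and a $\chi^2$ term has been added to obtain stronger implicit pessimism (Huang et al., 2025).

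For CE, the choice of divergence decides whether the problem is tractable. Our contributions are as follows.

1. **A Lower Bound for Every Divergence but KL.** If an $f$-divergence is not a multiple of KL, then finding an approximate regularized CE is PPAD-hard. This covers $\chi^2$, forward KL, squared Hellinger, Jensen–Shannon, and $\mathrm{KL}+c\chi^2$ for any fixed $c>0$.
2. **Fast and Tractable Learning under KL.** General-sum Anchored Swap Dynamics (GASD) has CE gap $\tilde O(1/n+1/T)$ under the assumptions of Chen and Zhang. It attains the statistical rate of GANE without an oracle, for a stronger equilibrium notion than that of GAMD.
3. **A Lower Bound for KL with Private Information.** With two actions and one private bit per player, finding a KL-regularized strategic-form CE is PPAD-hard.

**Organization.** Section 2 defines the model and Section 3 recalls the coverage condition. Section 4 presents GASD, and Section 5 presents the lower bounds. Sections 6–8 contain related work, discussion and conclusions. Complete proofs are in Appendix A.

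| Result | Equilibrium | Regularizer | Statistical rate | Computation |
|---|---|---|---|---|
| Zhang et al. (2023) | NE, CE, CCE | none (pessimism) | $\tilde O(1/\sqrt n)$ | oracle |
| GANE | NE | KL | $\tilde O(1/n)$ | oracle |
| GAMD | CCE | KL | $\tilde O(1/\sqrt n)$ | $\tilde O(1/T)$ |
| **Theorem 4.2** | CE | KL | $\tilde O(1/n)$ | $\tilde O(1/T)$ |
| **Theorem 5.2** | CE | any other | rewards known | PPAD-hard |
| **Theorem 5.3** | CE, one private bit | KL | rewards known | PPAD-hard |

*Table 1: Guarantees and lower bounds for offline general-sum games.*

## 2 Problem Formulation

There are $m$ players and a public context $x\sim\rho$. Player $i$ has a finite action set $\mathcal A_i$, a reward $r_i^\star(x,\boldsymbol a)\in[0,1]$, and a reference policy $\pi_i^{\rm ref}$ of full support. Let $A=\max_i|\mathcal A_i|$. A joint policy $\pi(\cdot\mid x)$ is any distribution over action profiles, and $\pi_i$ is its $i$-th marginal. Distributions are row vectors.

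### 2.1 Regularized Objectives

Call $f:(0,\infty)\to\mathbb R$ *admissible* if it is differentiable and strictly convex with $f(1)=0$. Set $f(0)=\lim_{y\downarrow0}f(y)\in(-\infty,\infty]$ and $D_f(p\|q)=\sum_a q(a)f(p(a)/q(a))$. For $\eta>0$, the value of player $i$ is
$$V_i^\pi(x)=\mathbb E_{\boldsymbol a\sim\pi(\cdot|x)}[r_i^\star(x,\boldsymbol a)]-\eta^{-1}D_f\big(\pi_i(\cdot|x)\,\|\,\pi_i^{\rm ref}(\cdot|x)\big).$$
For $f(y)=y\log y$, this is the value function of Chen and Zhang. Call $f$ *logarithmic* if $f'=c\log+c'$ for constants $c>0$ and $c'$. In that case $D_f=c\,\mathrm{KL}$, and $c$ can be absorbed into $\eta$.

### 2.2 Target Equilibria

Chen and Zhang do not define a regularized CE. We apply the usual definition (Aumann, 1974) to their value function. A *swap* of player $i$ is a row-stochastic matrix $\phi$ on $\mathcal A_i$. Under $\phi\diamond\pi$, a profile is drawn from $\pi$ and player $i$ replaces $a_i$ by a draw from $\phi(a_i,\cdot)$. Define
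$$\mathrm{Gap}_i(\pi)=\mathbb E_{x\sim\rho}\Big[\sup_\phi V_i^{\phi\diamond\pi}(x)-V_i^\pi(x)\Big]\ge0,\qquad \mathrm{Gap}_{\rm CE}(\pi)=\sum_{i=1}^m\mathrm{Gap}_i(\pi).$$
Swaps must be allowed to randomize, because regularized best responses do.

Swaps with identical rows are exactly the CCE deviations, so $\mathrm{Gap}_{\rm CCE}\le\mathrm{Gap}_{\rm CE}$. On product policies, $\mathrm{Gap}_{\rm CE}$ equals the NE gap. A regularized NE exists by Brouwer's theorem, so a policy with zero CE gap always exists.

### 2.3 Offline Learning Model

The learner sees $n$ independent pairs $(x,\boldsymbol a)\sim\mu$. Each comes with every player's reward, corrupted by independent, zero-mean, 1-sub-Gaussian noise. The learner knows finite classes $\mathcal Q_i\ni r_i^\star$ of $[0,1]$-valued functions. We write $|\mathcal Q|=\max_i|\mathcal Q_i|$.

## 3 Unilateral Data Coverage

The upper bound uses the same coverage condition as GANE and GAMD.

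**Assumption 3.1 (Reference-Anchored Unilateral Concentrability; Chen and Zhang, 2026b).** For every player $i$, every policy $\pi_i'$ and every $(x,\boldsymbol a)$,
$$\rho(x)\,\pi_i'(a_i|x)\prod_{j\ne i}\pi_j^{\rm ref}(a_j|x)\le C_{\rm uni}\,\mu(x,\boldsymbol a).$$

The lower bounds use a single public context and known rewards. They therefore apply whatever the coverage and the sample size.

## 4 Pessimism-Free Correlated Equilibria

In this section $D_f=\mathrm{KL}$. The standard route to CE runs an online learner over swaps and plays a stationary distribution of the current swap (Blum and Mansour, 2007; Gordon et al., 2008). That distribution can be far from the reference policy, where Assumption 3.1 gives no control. GASD instead plays an approximate fixed point of a clipped map, which keeps its density ratio at most $e^\eta$.

> **Algorithm 1: General-sum Anchored Swap Dynamics (GASD)**
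>
> 1. For each player $i$, fit $\hat Q_i\in\mathcal Q_i$ by least squares.
> 2. At a context $x$, for $t=1,\dots,T$, each player $i$ does the following, with $q=\pi_i^{\rm ref}(\cdot|x)$.
>    - **Swap.** Obtain $\phi^t$ from its own copy of Online Newton Step over row-stochastic matrices.
>    - **Clipped fixed point.** From $w_0=q$, iterate $w_{k+1}=\min\{\max\{w_k\phi^t,q\},e^\eta q\}$ coordinatewise. Stop at the first $k$ with $\|w_{k+1}-w_k\|_1\le\|w_k\|_1/T$.
>    - **Play.** With $w=w_{k+1}$, set $p_i^t=w/\|w\|_1$ and $\theta^t=\eta^{-1}\log(w/q)$.
>    - **Update.** Compute $\hat u^t(a)=\mathbb E_{\boldsymbol a_{-i}\sim p^t_{-i}}\hat Q_i(x,a,\boldsymbol a_{-i})$. Give the learner the loss
>    $$\ell_t(\phi)=\frac{G_t(\phi)^2}{4\max\{\eta,1\}}-G_t(\phi),\qquad G_t(\phi)=\langle p_i^t\phi-p_i^t,\ \hat u^t-\theta^t\rangle.$$
> 3. Output $\bar\pi(\cdot|x)=\frac1T\sum_t\prod_i p_i^t$.

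At each context, a player evaluates $T$ marginalized Q-vectors, as in GAMD. Its remaining work is $\mathrm{poly}(A,\eta,T)$ arithmetic operations and logarithms, and $T$ convex quadratic programs in at most $A^2$ variables.

### 4.1 Error Decomposition and Swap Analysis

Fix $i$ and $x$, and write $p^t=p_i^t$. Let $u^t$ be defined as $\hat u^t$, with $r_i^\star$ in place of $\hat Q_i$.

**Lemma 4.1 (Swap Decomposition).** For every swap $\phi$,
$$V_i^{\phi\diamond\bar\pi}(x)-V_i^{\bar\pi}(x)\le\frac1T\sum_{t=1}^T\Big[\underbrace{G_t(\phi)}_{\text{I: optimization}}+\underbrace{\langle p^t\phi-p^t,u^t-\hat u^t\rangle}_{\text{II: estimation}}-\underbrace{\eta^{-1}\mathrm{KL}(p^t\phi\|p^t)}_{\text{III: curvature}}\Big].$$

### 4.2 Statistical Guarantees for GASD

**Theorem 4.2.** Under Assumption 3.1, for $T\ge2$, with probability at least $1-\delta$,
$$\mathrm{Gap}_{\rm CE}(\bar\pi)\le\frac{9\,m\,\eta\, e^{\eta(m-1)}C_{\rm uni}\log(m|\mathcal Q|/\delta)}{n}+O\!\left(\frac{m(\eta+A)A^2\log T}{T}\right).$$

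The same bound holds for the CCE gap. Thus correlation does not force a $1/\sqrt n$ rate, even on efficient algorithms.

### 4.3 Proof Sketch of Theorem 4.2

The penalty is charged to the averaged marginal, whereas regret is measured round by round. Under KL, the difference between the two charges is the mutual information between the round and the action. A swap cannot increase this information, which gives Lemma 4.1.

Half of Term III turns Term II into a squared error. The other half allows Term I to be bounded by the regret on an exp-concave loss. Appendix A.1 gives the details.

## 5 Limits of Regularized Correlated Equilibria

A game is *polymatrix* if each payoff is a sum of terms that involve its owner and one other player. In our constructions we set $\eta=1$ and allow payoffs $U\in[-L,L]$. Passing to rewards $(U+L)/(2L)$ and $\eta=2L$ restores the model of Section 2 and divides every gap by $2L$.

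### 5.1 An Amplifier for Marginal Probabilities

A *literal* is the action of a $\{0,1\}$-valued player, or its complement. An *input* $X$ is a literal or the average of two literals. A *gadget* adds two players with polymatrix payoffs and rational references:

- a *sensor* with action $S\in\{0,1,2\}$, whose payoff depends on $X$, $S$ and $W$;
- a *reader* with action $W\in\{0,1\}$ and uniform reference, whose payoff depends on $S$ and $W$.

The gadget does not affect the payoffs of the input players.

**Lemma 5.1 (Amplifier).** Let $f$ be admissible and not logarithmic. For every $\sigma\in(0,\frac12]$ there is $\delta>0$ with the following property. For every $\sigma'>0$ there is a gadget such that every joint law of $(X,S,W)$ in which the sensor and reader have zero gap satisfies
$$\mathbb EX\le\delta\ \Rightarrow\ \mathbb EW<\sigma,\qquad\qquad \mathbb EX\ge\tfrac14\ \Rightarrow\ \mathbb EW>1-\sigma'.\tag{1}$$

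The lemma fails whenever the equilibria form a convex set. An even mixture of equilibria with $X\equiv0$ and $X\equiv1$ would have $\mathbb EX=\frac12$ and $\mathbb EW<\frac34$.

### 5.2 Computational Lower Bounds

Both theorems hold for any representation of $\pi$ from which one-player marginals can be computed in polynomial time, such as a mixture of product policies.

**Theorem 5.2.** Let $f$ be admissible and not logarithmic. The following problems are PPAD-hard, with constants that depend only on $f$.

**(a)** For some constants $\eta,\epsilon>0$, find $\pi$ with $\max_i\mathrm{Gap}_i(\pi)\le\epsilon$ in a polymatrix game. Each player has at most three actions, and each reward depends on at most three other players. For any fixed $c>0$, the same holds for the target $\mathrm{Gap}_{\rm CE}(\pi)\le m^{1-c}$.

**(b)** For some constant $c>0$, find $\pi$ with $\mathrm{Gap}_{\rm CE}(\pi)\le cA^{-6}$ in a two-player game with $\eta=O(A^5)$.

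For the second theorem, player $i$ may observe a private context $x_i$, which is an independent fair bit. Rewards may depend on the contexts. A *plan* maps a player's context to an action. A joint policy is a distribution over profiles of plans, drawn independently of the contexts, and a swap is a stochastic matrix on plans. This is the strategic-form CE (Forges, 1993). The penalty is $\eta^{-1}\mathbb E_{x_i}\mathrm{KL}(\pi_i(\cdot|x_i)\|\pi_i^{\rm ref}(\cdot|x_i))$, where $\pi_i(\cdot|x_i)$ is the law of the action prescribed at $x_i$.

**Theorem 5.3.** For some absolute constants $\eta,\epsilon>0$, finding $\pi$ with $\max_i\mathrm{Gap}_i(\pi)\le\epsilon$ is PPAD-hard in KL-regularized polymatrix games with two actions, uniform references, and at most one private bit per player.

Without the penalty, these games are two-player games or polymatrix games with at most four pure strategies per player. A CE of such a game can be found in polynomial time (Papadimitriou and Roughgarden, 2008; Jiang and Leyton-Brown, 2015). The hardness is therefore caused by the regularizer.

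### 5.3 Proof Sketch of Theorem 5.2

**Sensing a marginal.** Under KL, making action $0$ more attractive does not change the odds between actions $1$ and $2$. Under any other divergence it does, for a suitable reference. We let $X$ affect only the payoff of action $0$. The odds between $1$ and $2$ then record whether $\mathbb EX$ is small or large.

**Reading it despite correlation.** The reader is paid to play $W=1$ when these odds are high. A mediator could defeat this by pairing $W=1$ with $S=1$, and $W=0$ with $S=2$. We therefore charge the sensor a tiny amount when $S=W=1$. The sensor can reshuffle actions $1$ and $2$ without changing its marginal, and hence its penalty. So the charge, however small, rules out the harmful correlation.

**The reduction.** Two amplifiers in series restore nearly pure bits. This suffices to simulate Pure-Circuit (Deligkas et al., 2022). A hide-and-seek game then reduces the number of players to two. Appendices A.2 and A.3 give the details.

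## 6 Related Work

**Statistical Efficiency and Fast Rates.** Pessimistic methods learn unregularized equilibria at rate $\tilde O(1/\sqrt n)$ (Zhang et al., 2023). With KL regularization, $\tilde O(1/n)$ rates are known for NE in zero-sum games (Zhang et al., 2026), $\alpha$-potential games (Chen and Zhang, 2026b), and general-sum games given an oracle (Chen and Zhang, 2026a). Our change of measure is taken from the last of these papers.

**Hardness of Correlated Equilibria.** PPAD-hardness is known when correlated play must meet additional requirements. Examples are coupled constraints (Bernasconi et al., 2025), information-value-freeness (Anagnostides and Zheng, 2026), and constant expectations (Anagnostides et al., 2026b). Anagnostides et al. (2026a) study lower bounds for CE beyond normal-form games. Our games are unconstrained and explicitly given, and we classify a whole family of penalties. The quantal CE of Černý et al. (2022) is a different notion, in which players respond noisily to each signal. Our two-player simulation adapts a construction for NE (Daskalakis et al., 2009; Chen et al., 2009) to correlated play.

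**Characterizations of KL Regularization.** Among additive penalties, entropy corresponds to Luce's independence of irrelevant alternatives (Luce, 1959; Fudenberg et al., 2015). Jiao et al. (2015) single out logarithmic loss through a data processing property. Our lower bound exploits the failure of the first property, and our upper bound uses the second. To our knowledge, the resulting computational dichotomy is new.

## 7 Discussion

The constants in Theorem 5.2 come from compactness arguments and are not explicit. Its two-player version needs $\eta$ to grow with the number of actions. Nondifferentiable penalties such as total variation are not covered. Theorem 5.3 relies on a player seeing its whole plan, and makes no claim about mediators that reveal only the action for the realized context.

In Theorem 4.2, we have not optimized the factor $e^{\eta(m-1)}$. The optimization term also depends polynomially on $A$, which that of GAMD does not.

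## 8 Conclusion

Pessimism-free learning extends to correlated equilibria at rate $\tilde O(1/n+1/T)$. Unless PPAD problems can be solved in polynomial time, this extension is specific to KL among admissible divergences, and it does not carry over to strategic-form equilibria with private information.

## Appendix A: Proofs

### A.1 Proofs of Lemma 4.1 and Theorem 4.2

**Step 1: Proof of Lemma 4.1.** Draw $t$ uniformly from $[T]$, then $a\sim p^t$, then $b\sim\phi(a,\cdot)$. Let $\bar p=\mathbb E_tp^t$, and let $I$ denote mutual information. Then
$$\mathrm{KL}(\bar p\|q)=\mathbb E_t\mathrm{KL}(p^t\|q)-I(t;a),\qquad \mathrm{KL}(\bar p\phi\|q)=\mathbb E_t\mathrm{KL}(p^t\phi\|q)-I(t;b).$$
By data processing, $I(t;b)\le I(t;a)$. Also, $\log(p^t/q)-\eta\theta^t$ is a constant vector. Hence
$$\begin{aligned}\mathrm{KL}(\bar p\phi\|q)-\mathrm{KL}(\bar p\|q)&\ge\mathbb E_t\big[\mathrm{KL}(p^t\phi\|q)-\mathrm{KL}(p^t\|q)\big]\\&=\mathbb E_t\big[\eta\langle p^t\phi-p^t,\theta^t\rangle+\mathrm{KL}(p^t\phi\|p^t)\big].\end{aligned}$$
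Given $t$, the players are independent, so the swap changes the expected reward by $\mathbb E_t\langle p^t\phi-p^t,u^t\rangle$. Subtracting $\eta^{-1}$ times the last display proves the lemma. ∎

**Step 2: The Clipped Fixed Point.** The clipped map preserves the coordinatewise order, and $w_1\ge w_0$. The iterates are therefore nondecreasing, with $1\le\|w_k\|_1\le e^\eta$. Every step but the last multiplies the norm by more than $1+1/T$, so there are at most $2\eta T+1$ steps. The output satisfies
$$\theta^t\in[0,1]^{\mathcal A_i},\qquad p^t\le e^\eta q.\tag{2}$$

With $w=w_{k+1}$, write
$$w\phi^t-w=(w_k\phi^t-w)+(w-w_k)\phi^t.$$
Where the first vector is positive, the upper clip is active and $\theta^t=1$. Where it is negative, the lower clip is active and $\theta^t=0$. Its inner product with $\hat u^t-\theta^t$ is thus nonpositive. The second vector has $\ell_1$-norm at most $\|w\|_1/T$, and $\|\hat u^t-\theta^t\|_\infty\le1$. Dividing by $\|w\|_1$ gives
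$$G_t(\phi^t)\le1/T.\tag{3}$$

**Step 3: Bounding the Optimization Error.** We use Theorem 2 of Hazan et al. (2007). On a convex set of diameter $D$ in $\mathbb R^d$, for any sequence of $\alpha$-exp-concave losses with gradient norms at most $G$, Online Newton Step has regret $O((1/\alpha+GD)\,d\log T)$.

Let $\bar\eta=\max\{\eta,1\}$. The function $G_t$ is affine with values in $[-2,2]$. On that interval, $y\mapsto y^2/(4\bar\eta)-y$ has derivative at most $2$ in absolute value and second derivative $1/(2\bar\eta)$. So we may take $\alpha=1/(8\bar\eta)$, $G=2\sqrt A$, $D=\sqrt{2A}$ and $d=A^2$. By (3), $\ell_t(\phi^t)\ge-1/T$. Therefore, for every $\phi$,
$$\sum_t\Big[G_t(\phi)-\frac{G_t(\phi)^2}{4\eta}\Big]\le-\sum_t\ell_t(\phi)\le O\big((\eta+A)A^2\log T\big).\tag{4}$$

**Step 4: Absorbing the Estimation Error.** Let $d_t=\|p^t\phi-p^t\|_1$, so that $|G_t(\phi)|\le d_t$. By Pinsker's inequality, Term III is at least $d_t^2/(2\eta)$. Term II is at most
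$$d_t\|u^t-\hat u^t\|_\infty\le \frac{d_t^2}{4\eta}+\eta\|u^t-\hat u^t\|_\infty^2.$$
Lemma 4.1 and (4) give
$$\sup_\phi V_i^{\phi\diamond\bar\pi}(x)-V_i^{\bar\pi}(x)\le\eta\max_t\|u^t-\hat u^t\|_\infty^2+O\!\left(\frac{(\eta+A)A^2\log T}{T}\right).\tag{5}$$

**Step 5: Distribution Shift and Data Coverage.** Let $Z_i=\hat Q_i-r_i^\star$. By Jensen's inequality and (2), for every $t$,
$$\|u^t-\hat u^t\|_\infty^2\le e^{\eta(m-1)}\max_a\mathbb E_{\boldsymbol a_{-i}\sim\pi_{-i}^{\rm ref}}Z_i(x,a,\boldsymbol a_{-i})^2.$$
Apply Assumption 3.1 to the policy that picks the maximizing action. The expectation of the right side over $x$ is then at most $e^{\eta(m-1)}C_{\rm uni}\mathbb E_\mu Z_i^2$.

It remains to recall the least-squares bound. Fix $Q\in\mathcal Q_i$ and let $Z=Q-r_i^\star\in[-1,1]$. A sample with noise $\xi$ has excess loss $Z^2-2Z\xi$, and
$$\mathbb E\,e^{-(Z^2-2Z\xi)/4}\le\mathbb E\,e^{-Z^2/8}\le1-\mathbb E_\mu Z^2/9.$$
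So $Q$ fits the data at least as well as $r_i^\star$ with probability at most $\exp(-n\mathbb E_\mu Z^2/9)$. By a union bound, with probability at least $1-\delta$, every player has $\mathbb E_\mu Z_i^2\le9\log(m|\mathcal Q|/\delta)/n$. Averaging (5) over $x$ and summing over $i$ proves Theorem 4.2. ∎

### A.2 Proof of Lemma 5.1

Let $g=f'$, which is continuous and strictly increasing, and set $g(0)=\lim_{y\downarrow0}g(y)\in[-\infty,\infty)$. Let $\tau=\sigma/4\le\frac18$.

We use two facts about $D_f(\cdot\|q)$. It is nonnegative on probability vectors, and it is continuous as a map from nonnegative vectors to $(-\infty,\infty]$. Note also that a player with finite gap has a finite penalty, since it can switch to its reference.

**Step 1: Finding Odds That Move.** There is $s\in(1-\tau/2,1)$ for which $y\mapsto g(y)-g(sy)$ is not constant. Otherwise the continuous function $u\mapsto g(e^u)$ would have vanishing second differences for all small step sizes. It would then be affine, and $f$ would be logarithmic.

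Hence we can choose $y_1,y_2>0$, one of them equal to $2$, with
$$g(y_1)-g(sy_1)>g(y_2)-g(sy_2)=:\nu_1>0.$$
Choose a positive rational reference $(q_0,q_1,q_2)$ with
$$\underline p:=1-q_1y_1-q_2y_2\in(0,\tau/2).$$
To do so, give weight slightly below $\frac12$ to the index with $y_j=2$, a tiny weight to the other index, and the rest to action $0$.

Put $c_j=g(y_j)$. For $\nu\in[0,\nu_1]$ define
$$P_j(\nu)=q_j\,g^{-1}(c_j-\nu)\quad(j=1,2),\qquad P_0=1-P_1-P_2,\qquad R=\frac{P_1}{P_1+P_2}.$$
For $j=1,2$, the function $P_j$ is continuous and decreasing, with values in $[sq_jy_j,\,q_jy_j]$. So $P_0$ is increasing, with values in $[\underline p,\tau)$.

We have $P_2(\nu_1)=sP_2(0)$ and $P_1(\nu_1)>sP_1(0)$, so $R(\nu_1)>R(0)$. Let $\nu_0$ be the largest $\nu$ with $R(\nu)=R(0)$. Then $\nu_0<\nu_1$, and $R>R(\nu_0)$ on $(\nu_0,\nu_1]$.

**Step 2: Defining the Gadget.** The function $\Gamma(\nu)=g(P_0(\nu)/q_0)+\nu$ is continuous and strictly increasing. Set
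$$\alpha=\Gamma(\nu_0),\qquad\beta=\Gamma(\nu_1)-\Gamma(\nu_0)>0,\qquad \hat R(\xi)=R\big(\Gamma^{-1}(\alpha+\beta\xi)\big)\quad(\xi\in[0,1]).$$
The function $\hat R$ is continuous, and $\hat R(\xi)>\hat R(0)$ for $\xi>0$. So there are $\kappa,\gamma,\xi_0\in(0,1)$ with
$$\hat R<\kappa-\gamma\ \text{ on }[0,\xi_0],\qquad \hat R>\kappa+\gamma\ \text{ on }[\tfrac18,1].$$
Set $\delta=\underline p\,\xi_0$, which does not depend on $\sigma'$.

For constants $\lambda,K>0$ chosen below, the sensor's three actions pay
$$U(0)=\alpha+\beta X,\qquad U(1)=c_1-\lambda W,\qquad U(2)=c_2.$$
The reader is paid $K\,W\,h(S)$, where $h(0)=\gamma$, $h(1)=1-\kappa$ and $h(2)=-\kappa$.

**Step 3: The Sensor Records $\mathbb EX$.** Let $p$ be the law of $S$ and let $R_p=p_1/(p_1+p_2)$. We claim that for small enough $\lambda>0$, zero gap for the sensor implies
$$p_0<\tau,\qquad \mathbb EX\le\delta\Rightarrow R_p<\kappa-\gamma,\qquad \mathbb EX\ge\tfrac14\Rightarrow R_p>\kappa+\gamma.\tag{6}$$

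First take $\lambda=0$, and write $g_a=g(p_a/q_a)$. If $p_a>0$, swapping a vanishing fraction of $a$ to $b$ shows that
$$\mathbb E[U(a)\mid S=a]-g_a\ge\mathbb E[U(b)\mid S=a]-g_b.$$
In particular, every $g_b$ is finite. With $\nu=\max_{j=1,2}(c_j-g_j)$, we obtain
$$p_0>0\ \Rightarrow\ g_0+\nu\le\alpha+\beta\,\mathbb E[X\mid S=0],\tag{7}$$
$$p_j>0\ \Rightarrow\ g_j=c_j-\nu\ \text{ and }\ g_0+\nu\ge\alpha+\beta\,\mathbb E[X\mid S=j]\qquad(j=1,2).\tag{8}$$

Suppose $\nu>\nu_1$. For $j=1,2$, either $p_j=0$ or $g_j<c_j-\nu_1$, so $p_j<P_j(\nu_1)$. Then $p_0>P_0(\nu_1)$ and $g_0+\nu>\alpha+\beta$, contradicting (7).

Suppose $\nu<\nu_0$. For $j=1,2$ we have $g_j\ge c_j-\nu>c_j-\nu_0$, so $p_j>P_j(\nu_0)$. Then $p_0<P_0(\nu_0)$ and $g_0+\nu<\alpha$, contradicting (8).

Thus $\nu\in[\nu_0,\nu_1]$. Now $g_j\ge c_j-\nu$ gives $p_j\ge P_j(\nu)>0$, and (8) gives $p=P(\nu)$. Write $g_0+\nu=\Gamma(\nu)=\alpha+\beta\xi$, so that $R_p=\hat R(\xi)$. By (7) and (8),
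$$\mathbb E[X\mid S\neq0]\le\xi\le\mathbb E[X\mid S=0],\qquad\text{and hence}\qquad \underline p\,\xi\le\mathbb EX\le\xi+\tau.$$
So $\mathbb EX\le\delta$ forces $\xi\le\xi_0$, and $\mathbb EX\ge\frac14$ forces $\xi\ge\frac18$. This proves (6) for $\lambda=0$.

The laws of $(X,S,W)$ on $\{0,\frac12,1\}\times\{0,1,2\}\times\{0,1\}$ that violate (6) form a compact set. Suppose it contained laws with zero sensor gap for a sequence $\lambda\downarrow0$. For each fixed swap, the no-gain inequality passes to the limit. A limit point would then have zero sensor gap for $\lambda=0$, which is impossible. Fix $\lambda>0$ for which the claim holds.

**Step 4: Ruling Out Harmful Correlation.** Let $N=\mathbf 1[S=1]-R_p\mathbf 1[S\ne0]$, which has mean zero. Consider the swap that keeps action $0$, and otherwise plays $1$ with probability $R_p$ and $2$ with probability $1-R_p$. It preserves $p$, so its gain is exactly $\lambda\,\mathbb E[WN]$. Hence $\mathbb E[WN]\le0$.

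Write $h(S)=\bar h+N$, where $\bar h=\gamma$ if $S=0$ and $\bar h=R_p-\kappa$ otherwise. Then
$$\mathbb E[Wh]\le\mathbb E[W\bar h],\qquad \mathbb E[(1-W)h]\ge\mathbb E[(1-W)\bar h].\tag{9}$$

**Step 5: The Reader.** The reader can switch to an independent coin of bias $\zeta$ or $1-\zeta$, where $\zeta\in(0,1)$. Both have the same finite penalty $B_\zeta$. Since $|h|\le1$, zero gap gives
$$\mathbb E[Wh]\ge-\epsilon_1,\qquad\mathbb E[(1-W)h]\le\epsilon_1,\qquad\text{where }\epsilon_1=\zeta+B_\zeta/K.$$
Choose $\zeta$ and then $K$ so that $\epsilon_1<\gamma\min\{\tau,\sigma'\}$.

If $\mathbb EX\ge\frac14$, then $\bar h\ge\gamma$ by (6). By (9), $\gamma(1-\mathbb EW)\le\epsilon_1$, so $\mathbb EW>1-\sigma'$.

If $\mathbb EX\le\delta$, then $\bar h\le\gamma(2\cdot\mathbf 1[S=0]-1)$ by (6). By (9), $-\epsilon_1\le\gamma(2\tau-\mathbb EW)$, so $\mathbb EW<3\tau<\sigma$. ∎

### A.3 Proof of Theorem 5.2

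An instance of Pure-Circuit has a set of nodes, each of which is the output of exactly one gate. Each gate involves three distinct nodes. A solution assigns a value in $\{0,1,\bot\}$ to every node so that the following hold.

- **NOR$(u,v\to w)$.** If $u=v=0$ then $w=1$. If $u=1$ or $v=1$ then $w=0$.
- **PURIFY$(u\to v,w)$.** At least one of $v,w$ lies in $\{0,1\}$. If $u\in\{0,1\}$ then $v=w=u$.

Finding a solution is PPAD-complete (Deligkas et al., 2022, Theorem 2.1).

**Step 1: Building the Game.** Let $\delta_1\le\frac14$ be a positive rational threshold that works in Lemma 5.1 for $\sigma=\frac12$. Let $\delta_2$ be a threshold that works for $\sigma=\delta_1$. Take a first gadget with $(\sigma,\sigma')=(\frac12,\delta_2)$ and a second with $(\sigma,\sigma')=(\delta_1,\delta_1)$. Call their readers $W_1$ and $W_2$.

Feed $X$ to the first gadget and $1-W_1$ to the second, and define the literal $\mathsf{Amp}(X)=1-W_2$. If both gadgets satisfy (1), then
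$$\mathbb EX\le\delta_1\Rightarrow\mathbb E\,\mathsf{Amp}(X)<\delta_1,\qquad \mathbb EX\ge\tfrac14\Rightarrow\mathbb E\,\mathsf{Amp}(X)>1-\delta_1.\tag{10}$$
Indeed, in the first case $\mathbb E[1-W_1]>\frac12$, and in the second case $\mathbb E[1-W_1]<\delta_2$.

Give each node its own copy of $\mathsf{Amp}$, and define a literal for each node by
$$\text{NOR:}\quad Y_w=1-\mathsf{Amp}\big(\tfrac{Y_u+Y_v}2\big);\qquad\quad\text{PURIFY:}\quad Y_v=\mathsf{Amp}(Y_u),\quad Y_w=1-\mathsf{Amp}(1-Y_u).$$
The resulting polymatrix game has $k$ sensors and $k$ readers, where $k$ is twice the number of nodes. Every interaction joins a sensor to a reader.

**Step 2: Decoding.** Assign $0$ to node $v$ if $\mathbb EY_v\le\delta_1$. Assign $1$ if $\mathbb EY_v\ge1-\delta_1$, and $\bot$ otherwise. We check that (10) makes this a solution.

At a NOR gate, two zeros give an input mean of at most $\delta_1$, so the output is $1$. A single one gives an input mean of at least $\frac38$, so the output is $0$.

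At a PURIFY gate, (10) copies a pure input to both outputs. For an arbitrary input, $\mathbb EY_u\ge\frac12$ gives $v=1$, and $\mathbb EY_u<\frac12$ gives $w=0$.

**Step 3: Allowing Errors.** For part (b) we need (1) to survive both small gaps and slightly inconsistent marginals. A gadget forms a star, with the sensor at the center and the reader and input players as leaves. Its payoffs are sums of edge terms $U^{jj'}$, paid to $j$. Terms that involve only the sensor are assigned to the edge to its reader.

A *table* consists of a nonnegative vector $p_j$ for each vertex and a nonnegative matrix $p_{jj'}=p_{j'j}^\top$ for each edge. For $j$ the sensor or the reader, with reference $q_j$, put
$$V_j(\phi)=\sum_{j'}\sum_{a,a',b}p_{jj'}(a,a')\,\phi(a,b)\,U^{jj'}(b,a')-D_f(p_j\phi\|q_j).$$
For $\epsilon\le\frac12$, call the table *$\epsilon$-stable* if:

- every vector has total mass within $\epsilon$ of $1$;
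- every row or column sum of a matrix is within $\epsilon$ of the corresponding vector entry;
- $V_j(\phi)\le V_j(\mathrm{Id})+\epsilon$ for the sensor and the reader, and for every swap $\phi$.

Means of literals are computed from the normalized vectors $p_j/\|p_j\|_1$.

A $0$-stable table comes from a joint law in which both players have zero gap: draw $S$, then draw the leaves independently given $S$. It therefore satisfies (1).

Now suppose there were $\epsilon$-stable tables violating (1) for arbitrarily small $\epsilon$. They are bounded, and by continuity any limit point is $0$-stable. The limit also violates (1), since the hypotheses in (1) are weak inequalities and the conclusions are strict. This is a contradiction.

Our games use finitely many kinds of gadget. So there is one rational $\epsilon_0>0$ such that all $\epsilon_0$-stable tables satisfy (1). After halving $\epsilon_0$, we may replace the finitely many edge payoffs by close enough rationals. The reduction then uses only finitely many rational constants, which depend only on $f$.

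**Step 4: Proof of Part (a).** If every player has gap at most $\epsilon_0$, the marginals of $\pi$ form an $\epsilon_0$-stable table at every gadget. Step 2 then yields a solution of the circuit. Payoffs are bounded by a constant, so normalizing them gives constants $\eta$ and $\epsilon$.

For the total gap, let the game have $m_0$ players and take $\lceil(m_0/\epsilon)^{1/c}\rceil$ disjoint copies, with $m$ players in all. If $\mathrm{Gap}_{\rm CE}\le m^{1-c}$, some copy has total gap at most $m_0m^{-c}\le\epsilon$. Decode every copy and return an assignment that satisfies the circuit.

**Step 5: The Two-Player Game.** Number the sensors $v\in[k]$ and the readers $w\in[k]$. Player 1 picks a sensor and an action $(v,a)$, with reference $q_v(a)/k$. Player 2 picks a reader and an action $(w,b)$, with reference $1/(2k)$. Their payoffs are, respectively,
$$k\,U^{vw}(a,b)+M\,\mathbf 1[v=w]\qquad\text{and}\qquad k\,U^{wv}(b,a)-M\,\mathbf 1[v=w].$$
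Absent edge terms are zero, and $M$ is chosen below.

Let the integer $L$ bound all edge terms in absolute value. Let $q_{\min}$ be the smallest reference probability in a gadget, and let the integer $B$ bound $f$ on $[\frac12,\,1+1/(2q_{\min})]$. Put $H=2kL+B+1$. Suppose both players have gap at most $\epsilon_0/k$ under $\pi$.

**Step 6: Nearly Uniform Indices.** Let $J=\Pr_\pi[v=w]$, and let $J(\psi)$ be this probability after a swap $\psi$. Consider the deviation that applies $\psi$ with probability $1/(2k)$ and otherwise resamples from the reference. Its matching probability is
$$\frac1k+\frac{J(\psi)-1/k}{2k}.$$
Its density ratios lie in $[\frac12,\,1+1/(2q_{\min})]$, so its penalty is at most $B$. It changes the edge payoffs by at most $2kL$. Its gain from the $M$-term is therefore at most $H$.

Add the resulting inequalities for a swap $\psi_1$ of player 1 and a swap $\psi_2$ of player 2. The term $J$ cancels, leaving
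$$J(\psi_1)-J(\psi_2)\le\omega:=4kH/M.$$
Given its recommendation, let $\psi_1$ move to the opponent's most likely index, and let $\psi_2$ move to the least likely one. With omitted arguments summed out,
$$\sum_{v,a}\Big[\max_w\pi(v,a,w)-\frac{\pi(v,a)}k\Big]+\sum_{w,b}\Big[\frac{\pi(w,b)}k-\min_v\pi(v,w,b)\Big]\le\omega.$$
Every bracket is nonnegative, so each is at most $\omega$. If the mean of $k$ numbers is within $\omega$ of their maximum or minimum, then all of them are within $k\omega$ of the mean. Hence
$$\Big|\pi(v,a,w)-\frac{\pi(v,a)}k\Big|\le k\omega,\qquad\Big|\pi(v,w,b)-\frac{\pi(w,b)}k\Big|\le k\omega.$$
Summing these shows that every index of either player has probability within $3k^2\omega$ of $1/k$.

**Step 7: Proof of Part (b).** Define
$$p_v(a)=k\,\pi(v,a),\qquad p_w(b)=k\,\pi(w,b),\qquad p_{vw}(a,b)=k^2\pi(v,a,w,b).$$
By Step 6, all mass and consistency errors are at most $3k^3\omega$. This is at most $\epsilon_0$ for $M=\lceil12k^4H/\epsilon_0\rceil=O(k^5)$.

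Suppose player 1 applies $\phi$ to its action when its index is $v$, and otherwise obeys. The $M$-term does not change, and the player's value changes by exactly $(V_v(\phi)-V_v(\mathrm{Id}))/k$. The same holds for player 2 and any reader. So every gadget has an $\epsilon_0$-stable table, and Step 2 yields a solution of the circuit.

Finally, $A=3k$. Normalizing gives $\eta=2(M+kL)=O(A^5)$ and the target gap $\epsilon_0/(k\eta)=\Omega(A^{-6})$. ∎

### A.4 Proof of Theorem 5.3

We build a gadget that satisfies (1) with $\delta=2^{-10}$, for any $\sigma,\sigma'>0$. Steps 1–4 of Appendix A.3 then apply with plans in place of the sensor's actions. In Step 3 only true joint laws are needed, and the values are continuous in these.

**Step 1: Defining the Gadget.** The sensor has a private bit and a plan $S=(S_0,S_1)\in\{0,1\}^2$. The reader has no private context. Let $\lambda=2^{-15}$, and let $K\ge2^{10}$ be an integer with $64/K<\min\{\sigma,\sigma'\}$. When the sensor plays $a$, the payoffs are as follows.

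| Sensor's bit | Sensor's payoff | Reader's payoff |
|---|---|---|
| $0$ | $2Ka(X-\frac18)$ | $KW(a-\frac1{16})$ |
| $1$ | $-2\lambda aW$ | $2KW(2a-1)$ |

Let $d(y)=\mathrm{KL}(\mathrm{Ber}(y)\|\mathrm{Ber}(\frac12))\in[0,1]$ and $h=2S_1-1+\frac12(S_0-\frac1{16})$. The values of the sensor and the reader are
$$K\,\mathbb E[S_0(X-\tfrac18)]-\lambda\,\mathbb E[S_1W]-\tfrac12d(\mathbb ES_0)-\tfrac12d(\mathbb ES_1)\qquad\text{and}\qquad K\,\mathbb E[Wh]-d(\mathbb EW).$$
Assume that both have zero gap.

**Step 2: The Sensor Records $\mathbb EX$.** Overwriting $S_0$ by $0$ shows that $\mathbb E[S_0(X-\frac18)]\ge-1/K$. Overwriting it by $1$ shows that $\mathbb E[(1-S_0)(X-\frac18)]\le1/K$. Hence
$$\mathbb EX-\tfrac18-\tfrac1K\le\mathbb ES_0\le8\,\mathbb EX+\tfrac8K.$$
Overwriting $S_1$ by a fair coin shows that $d(\mathbb ES_1)\le\lambda$. By Pinsker's inequality, $|2\mathbb ES_1-1|\le2^{-7}$. It follows that $|\mathbb Eh|<\frac12$ always, and that
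$$\mathbb EX\le2^{-10}\Rightarrow\mathbb Eh\le-\tfrac1{64},\qquad\mathbb EX\ge\tfrac14\Rightarrow\mathbb Eh\ge\tfrac1{64}.\tag{11}$$

**Step 3: Ruling Out Harmful Correlation.** Let $w(z)=\mathbb E[W\mid S=z]$. Take plans $z,z'$ of positive probability with $z_1=1$ and $z'_1=0$. Flip the second coordinate on the same small mass $\varepsilon$ of each. This preserves $\mathbb ES_0$ and $\mathbb ES_1$, and gains $\lambda\varepsilon(w(z)-w(z'))$. So $w(z)\le w(z')$ for all such pairs.

Hence there is $w^*$ with $w(S)\le w^*$ when $S_1=1$, and $w(S)\ge w^*$ when $S_1=0$. Also, $h>\frac12$ when $S_1=1$, and $h<-\frac12$ when $S_1=0$. Since $|\mathbb Eh|<\frac12$,
$$\mathrm{Cov}(W,h)=\mathbb E\big[(w(S)-w^*)(h-\mathbb Eh)\big]\le0.$$

**Step 4: The Reader.** Step 3 and the reader's two constant deviations give
$$\mathbb EW\cdot\mathbb Eh\ \ge\ \mathbb E[Wh]\ \ge\ \max\{0,\mathbb Eh\}-1/K.$$
By (11), $\mathbb EX\le2^{-10}$ implies $\mathbb EW\le64/K<\sigma$. Likewise, $\mathbb EX\ge\frac14$ implies $1-\mathbb EW\le64/K<\sigma'$. This is (1). ∎
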